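\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mthm}{Main theorem: Spectral gap of a majority mixture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Spectral gap of Gaussian mixtures]{On the spectral gap of similarity kernels for Gaussian mixtures with a majority component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that the Gaussian kernel operator of a Gaussian mixture has a spectral gap whenever one spherical component carries more than half of the mass and no other component is narrower. The bound does not depend on the means, the number of components or the dimension. It is optimal up to an absolute constant for every bandwidth and every weight of the majority component. This extends estimates of Gaidashev, Pihlstr\"om and Ryner for two components to mixtures with arbitrary overlap.
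\end{abstract}
\maketitle
\tableofcontents

Many clustering methods apply a similarity matrix to the data repeatedly. The ratio $\lambda_1/\lambda_0$ of its two leading eigenvalues decides how quickly the iterates collapse onto a single direction. For samples from a mixture, one would like to read this ratio off the parameters of the mixture.

For $P=\pi_1P^1+\pi_2P^2$, Shi, Belkin and Yu \cite{SBY} estimated $\lambda_0$. Gaidashev, Pihlstr\"om and Ryner \cite{GPR} bounded $\lambda_1$ from both sides when $\pi_1>\pi_2$, in order to certify a gap for Gaussian components. These estimates are perturbative: they need a small overlap or a small weight $\pi_2$. Small overlap is also the standing assumption in the analysis of normalized kernels and Laplacians in \cite{SWY,GHH}.

Non-perturbative results come from statistical mechanics. For two univariate Gaussians of equal variance, the kernel operator is the transfer operator of the Kac--Baker spin chain (see \cite{HM}), with $\frac12\log(\pi_1/\pi_2)$ as an external field. Helffer \cite{He} bounds the gap of operators of this type when the density is uniformly log-concave, which a mixture need not be. The principle that a field opens a gap at every coupling strength is due to Penrose and Lebowitz \cite{PL}, and a quantum version was recently proved in \cite{RT}. Those arguments rest on the Lee--Yang theorem, which to our knowledge is not available for general mixtures.

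We show that the hypothesis $\pi_1>\pi_2$ alone produces a gap, provided $P^1$ is a spherical Gaussian and $P^2$ is any mixture of Gaussians at least as wide. We also find the exact order of the smallest possible gap. The statement and its proof are in Section \ref{s:main}, and examples follow in Section \ref{s:ex}.

\section{Preliminaries}

The letters $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ refer to positive absolute constants. In particular, these never depend on the dimension $d$. We write
\[
g(x)=e^{-|x|^2/2},\qquad [x]=\min(1,|x|),\qquad\text{so that}\quad c[x]^2\le 1-g(x)\le [x]^2 .
\]
In an inequality between operators, a function stands for multiplication by that function.

\subsection{Kernel operator}
Let $K(x,x')=e^{-|x-x'|^2/2\omega^2}$ on $\RR^d$. For a probability distribution $P$, the operator $K_Pf=\int K(\cdot,x)f(x)\,dP(x)$ on $L^2(P)$ is positive and of trace class. Its eigenvalues are denoted by $\lambda_0\ge\lambda_1\ge\dots$. They are the limits of the eigenvalues of the similarity matrix $(K(x_i,x_j)/n)$ of an independent sample of size $n$ from $P$ \cite{KG}.

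\subsection{Mixture distributions}
Let $P=\pi_1P^1+\pi_2P^2$, let $\lambda^i_j$ be the eigenvalues of $K_{P^i}$, and put $r^2=\pi_1\pi_2\iint K^2dP^1dP^2$.

\begin{theorem}[\cite{SBY}, Theorem 3]\label{t:shi}
$\max_i\pi_i\lambda_0^i\le\lambda_0\le\max_i\pi_i\lambda_0^i+r$.
\end{theorem}

The main theorem of \cite{GPR} compares $\lambda_1$ with $\pi_1\lambda^1_1$. Its error terms involve $r$, $\pi_2$ and the distance between the top eigenfunctions of $K_P$ and $K_{P^1}$. Its upper bound is at least $\pi_1\lambda_1^1+\pi_2\lambda_0^2+r$ (the middle term appears in the proof, though not in the printed statement). Weyl's inequalities give the stronger benchmarks
\begin{equation}\label{weyl}
\lambda_1\le\pi_1\lambda^1_1+\pi_2\lambda_0^2,\qquad |\lambda_j-\tilde\lambda_j|\le r,
\end{equation}
where $\tilde\lambda_0\ge\tilde\lambda_1\ge\dots$ lists all the numbers $\pi_i\lambda^i_k$.

\subsection{Gaussian components}
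\begin{definition}
A \emph{majority mixture} is a distribution
\[
P=\pi_1N(\mu,\sigma^2I)+\pi_2\,\nu*N(0,\sigma^2I),\qquad \pi_1\ge\pi_2>0,
\]
where $\nu$ is an arbitrary probability measure on $\RR^d$.
\end{definition}

This covers any number of further Gaussian components with covariances at least $\sigma^2I$. We place the origin at $\mu$ and take $(\sigma^2+\omega^2/4)^{1/2}$ as the unit of length. Set
\[
\eta=\frac{\omega}{\sqrt{\sigma^2+\omega^2/4}}\in(0,2),\qquad Z=1+\frac\eta2,\qquad \ep=\frac\eta Z,\qquad q=1-\ep,
\]
\[
z=\pi_2/\pi_1,\qquad V=g+z\,g*\nu,\qquad \theta=1-z\max(g*\nu).
\]
Then $\eta/2\le\ep\le\eta$ and $\ep\asymp\min(1,\omega/\sigma)$. The number $\theta$ is the relative difference between the peak heights of the two smoothed parts of $P$. It always satisfies $\theta\ge1-\pi_2/\pi_1$. For every $b\in\RR^d$,
\begin{equation}\label{theta}
\theta\le 1-z+z\int(1-g(\alpha-b))\,d\nu(\alpha),
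\end{equation}
with equality if $b$ maximizes $g*\nu$.

Let $k$ be the density of $N(0,\eta^2I)$, and let $\Op(\varphi)$ be the operator on $L^2(\RR^d)$ with kernel $Z^d\varphi(\frac{x+x'}2)k(x-x')$. Writing $K$ as the convolution of two equal Gaussians gives $K_P=JJ^*$ with $J:L^2(\RR^d)\to L^2(P)$. The kernel of $J^*J$ is $K(x,x')$ times the density of $P*N(0,\eta^2I/4)$ at $\frac{x+x'}2$. Hence $\lambda_j=\pi_1\ep^d\Lambda_j$, where $\Lambda_j$ are the eigenvalues of
\begin{equation}\label{T}
T=\Op(V)=\Gamma_0+z\int\Gamma_\alpha\,d\nu(\alpha),\qquad \Gamma_\alpha=\Op(g(\cdot-\alpha)).
\end{equation}
Let $\psi_j$ be real orthonormal eigenfunctions of $T$, with $\psi_0>0$, and put
\[
\delta=\Lambda_0-\Lambda_1,\qquad E=\operatorname{span}_\RR(\psi_0,\psi_1).
\]

We recall some facts on the harmonic oscillator \cite{Fo}. Let $A_j=(x_j+\eta\partial_j)/\sqrt{2\eta}$ and $N=\sum A_j^*A_j$. Mehler's formula states that $\Gamma_0=q^N$. Thus $q=\lambda_1^1/\lambda_0^1$ and $1\le\Lambda_0\le2$. The top unit eigenfunction of $\Gamma_\alpha$ is $e_\alpha\propto e^{-|x-\alpha|^2/2\eta}$. We have $\ip{e_x}{\Gamma_\alpha e_x}=\hat g(x-\alpha)$, where $\hat g=g^{1/Z}$ satisfies
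\begin{equation}\label{ghat}
g\le\hat g\le g^{1/2}\le\tfrac12(1+g),\qquad \hat g(x)-g(x)\le\ep|x|^2e^{-|x|^2/4}.
\end{equation}
Let $W(w)=\exp(w\cdot A^*-\bar w\cdot A)$, $w\in\mathbb C^d$, be the Weyl operators. Translation by $\alpha$ is $W(\alpha/\sqrt{2\eta})$, and
\begin{equation}\label{coh}
W(w)e_0=e^{-|w|^2/2}e^{w\cdot A^*}e_0,\qquad W(w)q^NW(w)^*e_0=e^{-\ep|w|^2}e^{\ep w\cdot A^*}e_0 .
\end{equation}
In particular, $\Gamma_\alpha e_x$ is a positive multiple of $e_{qx+\ep\alpha}$.

\begin{theorem}[Hypercontractivity, \cite{Ne}]\label{t:nelson}
For real $f\in L^2(\RR^d)$ and $0<t\le\frac12$, we have $\ip f{t^Nf}\le\|f/e_0\|^2_{L^{3/2}(e_0^2dx)}$.
\end{theorem}

For $d=1$, let $\gamma$ be the density of $N(0,\eta^2/4)$. The Cauchy--Schwarz inequality gives, for real $\varphi$ and $\varphi_j$,
\begin{equation}\label{schur}
\pm\Op(\varphi)\le Z\,|\varphi|*\gamma,\qquad \sum_j\Op(\varphi_j)^2\le Z^2\Big(\sum_j\varphi_j^2\Big)*\gamma .
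\end{equation}
In particular, for $d=1$,
\begin{equation}\label{schur2}
T\le ZV+C\eta^2,\qquad [x]^2\lesssim 1-\Gamma_0+\ep .
\end{equation}

\subsection{The mode of a majority mixture}
Put $V_*=\max V\ge1$ and $U=V_*-V$. The next two lemmas assume $z\le1$ and $\theta>0$. They are proved in the Appendix.

\begin{lemma}\label{l:mode}
$V$ has exactly one critical point $x_*$ in the closed unit ball, and $V(x_*)=V_*$. Moreover,
\[
\nabla^2U(x_*)\ge c\,\theta^{2/3}I,\qquad U(x)\gtrsim\theta[x-x_*]^2,\qquad V(x)\ge V_*\,g(x-x_*).
\]
\end{lemma}

\begin{lemma}\label{l:shape}
Let $d=1$. There are $y\in\RR$ and $0\le s\le C$ such that
\[
U(x)\asymp[x-x_*]^2\big([x-y]^2+s^2\big)\qquad\text{for all }x .
\]
In particular, $([x_*-y]+s)^2\asymp U''(x_*)$. If $s\le c[x_*-y]$, then $|y|-1\gtrsim[x_*-y]$.
\end{lemma}

\section{Estimates on the second eigenvalue at arbitrary overlap}\label{s:main}

Define
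\[
G(\ep,\theta)=\begin{cases}\ep\,\theta^{1/3},&\ep\le\theta\le1,\\[2pt]
\theta\,\min\big(1,\ \ep\log(e\ep/\theta)\big)^{1/3},&0<\theta\le\ep .\end{cases}
\]
As functions of $\theta$, $G$ is increasing and $G/\theta$ is non-increasing. Also $G\ge\ep\theta$, and
\begin{equation}\label{G}
\theta^{1/3}\min(\ep,\theta)\le G(\ep,\theta)\le\min(\ep,\theta).
\end{equation}

\begin{mthm}
There are absolute constants $c,C>0$ with the following properties. Let $P$ be a majority mixture on $\RR^d$ with $\theta>0$, which is automatic if $\pi_1>\pi_2$. Then
\[
(1-\ep)\,\lambda_0\ \le\ \lambda_1\ \le\ \big(1-c\,G(\ep,\theta)\big)\,\lambda_0 .
\]
Conversely, for all $d,\sigma,\omega$ and $\pi_1>\pi_2$ there is $\mu_2$ such that the mixture $\pi_1N(\mu,\sigma^2I)+\pi_2N(\mu_2,\sigma^2I)$, for which $\theta=1-\pi_2/\pi_1$, satisfies
\[
\lambda_1\ge\big(1-C\,G(\ep,\theta)\big)\,\lambda_0 .
\]
\end{mthm}

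\begin{remark}
For $\pi_1>\pi_2$ the theorem gives, uniformly in all parameters,
\[
\inf_\nu\Big(1-\frac{\lambda_1}{\lambda_0}\Big)\asymp G\Big(\ep,\,1-\frac{\pi_2}{\pi_1}\Big).
\]
The lower bound on $\lambda_1$ is an equality for a single Gaussian. It implies $\lambda_1\ge\pi_1\lambda^1_1$, with no error term.
\end{remark}

\begin{remark}
The threshold $\pi_1=\frac12$ is sharp. If $\pi_1\le\frac12$, place a second component of weight $\pi_1$ far away and disperse the remaining mass. The gap then becomes arbitrarily small. Narrower components are treated in Corollary \ref{c:any}.
\end{remark}

\subsection{Three lemmas}
The first lemma is a form of Doeblin's minorization argument. It gives a gap when all of $E$ is localized near one point.

\begin{lemma}\label{l:pos}
\textup{(i)} Let $M\ge1$. Suppose that $T(x,x')\ge\Lambda_0e^{-M\ep}\Gamma_a(x,x')$ pointwise, and that $\ip f{\Gamma_a^{1/\ep}f}\ge1/M$ for all unit $f\in E$. Then $\delta\ge c(M)\ep$.

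\textup{(ii)} If $\ep\ge\ep_0$ and $\ip f{\Gamma_0f}\ge\kappa>0$ for all unit $f\in E$, then $\delta\ge c(\ep_0,\kappa)>0$.
\end{lemma}

\begin{proof}
(i) Take a unit $f\in E$ orthogonal to $e_a$. Since $q^{1/\ep}\le\frac12$, Theorem \ref{t:nelson} and H\"older's inequality give $1/M\le\ip{|f|}{e_a}^{2/3}$. For every integer $n\ge1$,
\begin{equation}\label{doeblin}
n\delta\Lambda_0^{n}\ge\Lambda_0^n-\Lambda_1^n\ge\iint T^n(x,x')\big(|f(x)f(x')|-f(x)f(x')\big)\,dx\,dx' .
\end{equation}
The bracket is non-negative, so the right side is at least $\Lambda_0^ne^{-M\ep n}(M^{-3}-q^n)$. Take $n=\lceil\ep^{-1}\log(2M^3)\rceil$.

(ii) We have $T(x,x')\ge\frac12\Lambda_0\Gamma_0(x,x')$, and $\ip f{\Gamma_0^{1/\ep}f}\ge\kappa^{1/\ep_0}$ by Jensen's inequality. Apply (i).
\end{proof}

The second lemma shows that a function concentrated outside $[-1,1]$ is improved by a reflection, whatever $\nu$ is.

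\begin{lemma}\label{l:flip}
There is $c_0>0$ with the following property. Let $d=1$, $|a|>1$ and $\rho=[\,|a|-1\,]$. Let $f$ be a unit vector with $\ip f{Tf}\ge\Lambda_1$. Suppose that for some $\kappa_1,\kappa_2\in[1,2]$ the function $H(\alpha)=\kappa_1^{-1}\ip f{\Gamma_{\kappa_2\alpha}f}$ satisfies $\|H-g(\cdot-a)\|_{C^2(\RR)}\le c_0\rho^2$. Then $\delta\gtrsim\rho\theta$.
\end{lemma}

\begin{proof}
By symmetry, let $a>1$. We have
\[
H'(a+t)+H'(0)=ag(a)-tg(t)+O(c_0\rho^2).
\]
This is positive at $t=-\frac12$. The function $tg(t)$ has its non-degenerate maximum at $1$, so the expression is negative at $t=1-c_1\rho$ if $c_1$, and then $c_0$, are small. Hence there is $b>0$ with $|b-a|\le1-c_1\rho$ and $H'(b)+H'(0)=0$.

Put $\Phi(\tau)=H(b+\tau)-H(-\tau)$, so that $\Phi'(0)=0$. Write $\Phi=\Phi_0+\Phi_1$, where $\|\Phi_1\|_{C^2}\le2c_0\rho^2$ and
\[
\Phi_0(\tau)=g(b+\tau-a)-g(\tau+a)=2g(u)\,g(\tau+\tfrac b2)\sinh\big(u(\tau+\tfrac b2)\big),
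\]
with $u=a-b/2>0$. Then $\Phi_0(0)\gtrsim\rho$, and $p:=\Phi_0'(0)/\Phi_0(0)=O(c_0\rho)$. We have $(\log\Phi_0)''\le-1$ for $\tau>-b/2$, and $\Phi_0\le0$ elsewhere. Therefore $\Phi_0(\tau)\le\Phi_0(0)e^{p\tau-\tau^2/2}$ on $\RR$.

If $|p|\le\frac1{10}$, this exponential is at most $1+p\tau-\tau^2/4$ for $|\tau|\le1$, and at most $\frac34$ for $|\tau|\ge1$. Now add $\Phi_1$, using Taylor's formula when $|\tau|\le1$. The linear terms cancel, and for small $c_0$ we obtain
\[
\Phi(0)\gtrsim\rho,\qquad \Phi(0)-\Phi(\tau)\gtrsim\rho[\tau]^2\quad\text{for all }\tau .
\]
The reflected function $\check f(x)=f(\kappa_2b-x)$ satisfies $\ip{\check f}{\Gamma_\alpha\check f}=\kappa_1H(b-\alpha/\kappa_2)$. Thus
\[
\frac\delta{\kappa_1}\ge\frac{\ip{\check f}{T\check f}-\ip f{Tf}}{\kappa_1}=(1-z)\Phi(0)+z\int\big(\Phi(0)-\Phi(\alpha/\kappa_2-b)\big)\,d\nu .
\]
By \eqref{theta}, the right side is at least $c\rho\theta$.
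\end{proof}

The third lemma is a dimension-free inequality of sharp G\aa rding type. Its proof uses the maximum overlap condition, known in many-body theory as Brueckner's condition.

\begin{lemma}\label{l:gard}
For every finite signed measure $\varpi$ on $\RR^d$,
\[
\int\Gamma_\alpha\,d\varpi(\alpha)\le\sup(g*\varpi)+C\ep\|\varpi\|_{TV}.
\]
\end{lemma}

\begin{proof}
The operator is compact and $\sup(g*\varpi)\ge0$, so it suffices to bound an eigenvalue $\Lambda$. Let $f$ be a corresponding eigenfunction. The overlap $|\ip{W(w)e_0}f|$ vanishes at infinity, so it has a positive maximum at some $w\in\mathbb C^d$. With the inner product linear in the first argument, put
\[
F(\zeta)=\ip{W(w)e^{\zeta\cdot A^*}e_0}{f}\big/\ip{W(w)e_0}f .
\]
This function is entire, $F(0)=1$ and $|F(\zeta)|\le e^{|\zeta|^2/2}$. Hence $\nabla F(0)=0$. The Schwarz lemma on complex lines then gives $|F(\zeta)-1|\lesssim|\zeta|^2e^{|\zeta|^2/2}$.

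Pair the eigenvalue equation with $W(w)e_0$ and use \eqref{coh}. With $u=\alpha/\sqrt{2\eta}-w$,
\[
\Lambda=\int e^{-\ep|u|^2}F(\ep u)\,d\varpi=\int e^{-\ep|u|^2}d\varpi+O(\ep\|\varpi\|_{TV}),
\]
because $\ep^2|u|^2e^{-\ep|u|^2/2}\le\ep$. The last integral equals $e^{-\ep|\operatorname{Im}w|^2}(\hat g*\varpi)(\sqrt{2\eta}\operatorname{Re}w)$. Now apply \eqref{ghat}.
\end{proof}

\subsection{Upper bound in $\RR$}\label{s:one}
Since $1\le\Lambda_0\le2$, we have to show that $\delta\gtrsim G(\ep,\theta)$. In Steps 1--5 we assume $\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. With $y$ and $s$ from Lemma \ref{l:shape}, set
\[
D=\max\big(\eta^{1/3},\,[x_*-y]+s\big),\qquad \ell=\sqrt{\eta/D}\le\eta^{1/3}.
\]
Lemmas \ref{l:mode} and \ref{l:shape} give $\max(\eta,\theta)^{1/3}\lesssim D\lesssim1$ and
\begin{equation}\label{quartic}
U(x)\lesssim\log\frac{V_*}{V(x)}\lesssim D^2(x-x_*)^2+(x-x_*)^4 .
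\end{equation}

\medskip\noindent\emph{Step 1: a priori bounds.} We have
\begin{align*}
Z^{-1}\ip f{Tf}&=\int(V*\gamma)f^2-\frac12\iint V\big(\tfrac{x+x'}2\big)k(x-x')\big(f(x)-f(x')\big)^2\\
&\ge\int(V_*-U-C\eta^2)f^2-\eta^2\int (f')^2 .
\end{align*}
Apply this to $f(x)=\varphi((x-x_*)/\ell)$, with $\varphi$ in a fixed two-dimensional space of smooth functions supported in $[-1,1]$. Note that $D^2\ell^2=\eta^2/\ell^2=\eta D$. The min-max principle, followed by \eqref{schur2}, yields
\begin{equation}\label{apriori}
ZV_*-C\eta D\le\Lambda_1\le\Lambda_0\le ZV_*,\qquad \int Uf^2\lesssim\eta D\quad\text{for unit }f\in E.
\end{equation}

\medskip\noindent\emph{Step 2: minorization.} Let $R\ge1$ and $I_R=[x_*-R\ell,x_*+R\ell]$. Choose a unit $f\in E$ with $\int_{I_R}f=0$. We claim that
\begin{equation}\label{minor}
\delta\gtrsim\eta D\,\exp\big(-CR^2-CR^4\ell^2/D^2\big)\Big(\int_{I_R}f^2\Big)^2 .
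\end{equation}
Let $n=\lceil1/(\eta D)\rceil$, and let $k_n$ be the density of $N(0,n\eta^2)$. Its variance is of order $\ell^2$. We have
\[
T^n(x,x')=Z^nk_n(x-x')\,\mathbb E\prod_{i=1}^nV(m_i),
\]
where $m_i$ are the midpoints of the steps of a Gaussian random walk bridge from $x$ to $x'$.

Bounding $V$ by $V_*$ and using \eqref{apriori}, we get $|\psi_j|\le(ZV_*/\Lambda_j)^n\|k_n\|_2\lesssim\ell^{-1/2}$ for $j=0,1$. Hence
\[
\int_{I_R}f_+=\int_{I_R}f_-\gtrsim\ell^{1/2}\int_{I_R}f^2 .
\]
For $x,x'\in I_R$, each $m_i$ is Gaussian with mean in $I_R$ and variance $O(\ell^2)$. Jensen's inequality and \eqref{quartic} therefore give
\[
T^n(x,x')\gtrsim\Lambda_0^n\,\ell^{-1}\exp\big(-CR^2-CR^4\ell^2/D^2\big).
\]
The right side of \eqref{doeblin} equals $4\ip{f_+}{T^nf_-}$, so \eqref{minor} follows.

\medskip\noindent\emph{Step 3: tunnelling.} Let $L\ge2$ and $LD\le1$. For $|x-x_*|\ge LD$, Lemma \ref{l:shape} gives $U(x)\gtrsim L^4D^4\ge L^4\eta D$. Fix $L$ large. By \eqref{apriori}, every unit $f\in E$ then has at least half of its mass in $I_R$, where $R=LD/\ell$. Since $D^2/\ell^2=D^3/\eta$, \eqref{minor} gives
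\begin{equation}\label{tunnel}
\delta\gtrsim\eta D\,e^{-CD^3/\eta}\qquad\text{if }D\le D_1:=1/L .
\end{equation}
This is an analogue of the bound of Kirsch and Simon \cite{KS} for Schr\"odinger operators.

\medskip\noindent\emph{Step 4: reflection.} We claim that
\begin{equation}\label{dich}
\delta\gtrsim D\min(\eta,\theta).
\end{equation}
Let $R$ be a large absolute constant, and take $\eta_0$ so small that $R^2\eta_0\le D_1^3$ and $R\eta_0^{1/3}\le1$. If $D\le R\ell$, that is $D^3\le R^2\eta$, then \eqref{tunnel} gives $\delta\gtrsim\eta D$. If the function $f$ of Step 2 has $\int_{I_R}f^2\ge R^{-2}$, then \eqref{minor} gives the same bound.

Suppose that neither holds. The implied constants in the rest of this step do not depend on $R$. We have $D=[x_*-y]+s$ and $\eta\le D^3/R^2$. The function $[x-y]^2+s^2$ is $O(D^2)$ on $I_R$, and it is $O(U(x)/(R\ell)^2)$ off $I_R$. By \eqref{apriori},
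\begin{equation}\label{conc}
s^2+\int[x-y]^2f^2\lesssim D^2/R^2 .
\end{equation}
For large $R$, Lemma \ref{l:shape} now gives $|y|-1\gtrsim D$.

Let $m$ be the image of the measure $|f(x)f(x')|k(x-x')\,dx\,dx'$ under the midpoint map. Its mass is at most $1$, and $\ip{|f|}{\Gamma_\alpha|f|}=Z(g*m)(\alpha)$. Since $Z\int V\,dm=\ip{|f|}{T|f|}\ge\Lambda_1$, the mass is at least $1-C\eta D\ge1-CD^2/R^2$. By \eqref{conc}, $\int[t-y]^2dm(t)\lesssim D^2/R^2$. Put
\[
a=y+\int_{|t-y|\le1}(t-y)\,dm(t)=y+O(D/R).
\]
Taylor expansion at $y$ gives $\|g*m-g(\cdot-a)\|_{C^2}\lesssim D^2/R^2$. For large $R$, Lemma \ref{l:flip} applies to $|f|$ with $\rho\gtrsim D$. It gives $\delta\gtrsim D\theta$, which proves \eqref{dich}.

\medskip\noindent\emph{Step 5: conclusion for small $\eta$.} If $\theta\ge\ep$, then \eqref{dich} gives $\delta\gtrsim\ep\theta^{1/3}=G$. Let $\theta<\ep$ and $X=\log(e\ep/\theta)$. If $D\ge D_1$ or $D^3\ge c_2\eta X$, then \eqref{dich} again gives $\delta\gtrsim G$. Otherwise, if the constant $c_2$ is small, \eqref{tunnel} gives
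\[
\delta\gtrsim\ep^{4/3}e^{-X/2}\gtrsim\ep^{4/3}X^{1/3}e^{-X}\gtrsim G .
\]

\medskip\noindent\emph{Step 6: the case $\eta\ge\eta_0$.} Let $\kappa$ be a small constant. By Lemma \ref{l:pos}(ii), either $\delta\gtrsim1\ge G$, or else $\delta\le\kappa$ and some unit $f\in E$ has $\ip f{\Gamma_0f}\le\kappa$.

In the second case, \eqref{T} gives $\ip f{\Gamma_af}\ge1-2\kappa$ for some $a$. The operator $\Gamma_a$ has gap $\ep\gtrsim1$, so $\|f\mp e_a\|\lesssim\sqrt\kappa$. By \eqref{schur}, the first two $\alpha$-derivatives of $\Gamma_\alpha$ are bounded. Hence $\alpha\mapsto\ip f{\Gamma_\alpha f}$ is within $O(\sqrt\kappa)$ of $\hat g(\cdot-a)$ in $C^2$. Evaluation at $\alpha=0$ shows that $|a|\ge2\sqrt Z$ for small $\kappa$. Lemma \ref{l:flip}, with $\kappa_2=\sqrt Z$ and $\rho=1$, gives $\delta\gtrsim\theta\ge G$.

\subsection{Upper bound in $\RR^d$}
Let $d\ge2$, and let $\theta_1$ be a small absolute constant, which is fixed in the first case below.

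\medskip\noindent\textbf{The case $\theta\le\theta_1$.} We reduce to $d=1$. Let $b$ maximize $g*\nu$. Then $\int(\alpha-b)g(\alpha-b)\,d\nu=0$, and $\int[\alpha-b]^2d\nu\lesssim\theta$ by \eqref{theta}.

For this case only, use orthogonal coordinates in $\RR\times\RR^{d-1}$ in which $x_*=0$ and $b=(b_1,0)$. Write $\alpha=(a,\beta)$. The mean of the majority component becomes a point $(a_0,\beta_0)$ of norm at most $1$. Let $\varpi$ be $z\nu$ plus a unit mass at this point, so that $T=\int\Gamma_a\otimes\Gamma_\beta\,d\varpi$.

\medskip\noindent\emph{The transversal gradient.} Put
\[
v=\int[\beta]^2d\nu\lesssim\theta,\qquad u(t)=z\int\beta g(\beta)g(t-a)\,d\nu .
\]
Since $u(b_1)=0$, we may replace $g(t-a)$ in the last integral by $g(t-a)-g(t-b_1)g(b_1-a)$. This function and its $t$-derivative are $O([a-b_1])$. By the Cauchy--Schwarz inequality, $|u|+|u'|\lesssim\sqrt{v\theta}$.

The transversal gradient of $V$ at $(t,0)$ is $\beta_0g(\beta_0)g(t-a_0)+u(t)$, and it vanishes at $t=0$. It follows that $|\beta_0|^2\lesssim v\theta$ and that this gradient is $O(\theta[t])$. Using \eqref{ghat}, we obtain
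\begin{equation}\label{w}
\int[\beta]^2d\varpi\lesssim\theta,\qquad w(t):=\int\beta\hat g(\beta)g(t-a)\,d\varpi=O\big(\theta([t]+\ep)\big).
\end{equation}

\medskip\noindent\emph{The longitudinal operator.} The compression of $T$ to $L^2(\RR)\otimes e_0$ is $T'=\int\hat g(\beta)\Gamma_a\,d\varpi$. Up to a translation and the factor $\hat g(\beta_0)$, it has the form \eqref{T}. By \eqref{ghat}, its parameters satisfy
\[
z'=\frac{z\int\hat g(\beta)\,d\nu}{\hat g(\beta_0)}\le\frac{1-cv}{1-Cv\theta}\le1,\qquad 1-\theta'\le\frac{1-\theta/2}{1-C\theta^2}\le1-\frac\theta4 .
\]
By Section \ref{s:one}, its gap $\delta'$ satisfies $\delta'\gtrsim G(\ep,\theta)$. Its top eigenvalue $\Lambda'$ satisfies $\Lambda_0\ge\Lambda'\ge\ip{e_0}{T'e_0}\ge V_*\ge1$.

Put $Q=\Lambda'-T'\ge0$. By \eqref{ghat}, \eqref{schur} and Lemma \ref{l:mode},
\[
T'\le V(t,0)+C\ep\le V_*-c\theta[t]^2+C\ep ,
\]
so $\theta[t]^2\lesssim Q+\ep$. For $B_j=\Op(w_j)$, \eqref{schur} and \eqref{w} then give
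\begin{equation}\label{B}
\sum_jB_j^2\lesssim\theta^2([t]^2+\ep^2)\lesssim\theta Q+\theta\min(\theta,\ep).
\end{equation}

\medskip\noindent\emph{The transversal expansion.} In this paragraph $N$ and $A_j$ act on $L^2(\RR^{d-1})$, and $S=1-q^N$. Write
\[
\Gamma_\beta=\hat g(\beta)\big(q^N+\beta\cdot\dot\Gamma\big)+Y_\beta,\qquad \dot\Gamma_j=\partial_{\beta_j}\Gamma_\beta\big|_{\beta=0}=\frac{\ep}{\sqrt{2\eta}}\big(q^NA_j+A_j^*q^N\big).
\]
Then $T=T'\otimes q^N+\sum_jB_j\otimes\dot\Gamma_j+Y$, where $Y=\int\Gamma_a\otimes Y_\beta\,d\varpi$. We bound the three terms in turn.

The operator $\Lambda'-T'\otimes q^N$ dominates both $Q$ and $S$. It is therefore at least $\frac12(Q+S)$.

Since $\ep\sum_jA_j^*q^{2N}A_j=\ep Nq^{2N-2}\le S$, the Cauchy--Schwarz inequality gives $\sum_jB_j\otimes\dot\Gamma_j\le\frac18S+4\sum_jB_j^2$.

For the last term, take one coordinate along $\beta$. Then $Y_\beta$ is the tensor product of $\Gamma_0$ in the remaining coordinates with the one-dimensional operator $\Op(\varphi)$, where
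\[
\varphi(x)=g(x-|\beta|)-\hat g(\beta)(1+|\beta|x)g(x).
\]
With $g$ in place of $\hat g$, this expression has bounded derivatives in $(x,|\beta|)$ and vanishes to second order on both axes. Together with \eqref{ghat}, this gives $|\varphi(x)|\lesssim[\beta]^2([x]^2+\ep)$. By \eqref{schur} and \eqref{schur2}, $\pm Y_\beta\lesssim[\beta]^2(S+\ep)$. Hence $\pm Y\lesssim\theta(S+\ep)$.

Moreover $\ip{e_0}{Y_\beta e_0}=0$, so the form of $Y$ vanishes on $L^2(\RR)\otimes e_0$. On the orthogonal complement we have $S\ge\ep$. Splitting a unit vector $f$ accordingly, we get
\[
|\ip f{Yf}|\lesssim\theta\ip f{Sf}+\theta\sqrt{\ep\ip f{Sf}} .
\]
Thus $Y\le(\frac1{16}+C\theta)S+C\theta^2\ep$.

For small $\theta_1$, these three bounds and \eqref{B} give
\[
\Lambda'-T\ge\tfrac14(Q+S)-C\theta\min(\theta,\ep).
\]
The second lowest eigenvalue of $Q+S$ is $\min(\delta',\ep)$. By the min-max principle and \eqref{G},
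\[
\delta\ge\Lambda'-\Lambda_1\ge(c-C\theta^{2/3})\,G(\ep,\theta)\gtrsim G(\ep,\theta).
\]

\medskip\noindent\textbf{The case $\theta\ge\theta_1$.} We show that $\delta\gtrsim\ep$. By Lemma \ref{l:mode}, there is an absolute $\kappa>0$ with $V-\kappa g(\cdot-x_*)\le V_*-\kappa$. Lemma \ref{l:gard} turns this into
\[
T\le V_*-\kappa(1-\Gamma_{x_*})+C\ep .
\]
Also $\Lambda_0\ge\ip{e_{x_*}}{Te_{x_*}}\ge V_*$. We may assume $\delta\le\ep$. Then $\ip f{\Gamma_{x_*}f}\ge1-C\ep$ for all unit $f\in E$.

If $\ep$ is below a small constant $\ep_1$, Jensen's inequality gives $\ip f{\Gamma_{x_*}^{1/\ep}f}\gtrsim1$. By Lemma \ref{l:mode},
\[
T(x,x')\ge V_*\Gamma_{x_*}(x,x')\ge\Lambda_0e^{-C\ep}\Gamma_{x_*}(x,x').
\]
Lemma \ref{l:pos}(i) now gives $\delta\gtrsim\ep$.

If $\ep\ge\ep_1$, let $\Pi_\alpha$ be the projection onto $e_\alpha$. Since $\ip{e_\alpha}{e_{\alpha'}}^2=g(\alpha-\alpha')^{1/\eta}\le\frac12(1+g(\alpha-\alpha'))$, we have $\|z\int\Pi_\alpha\,d\nu\|_{HS}^2\le1-\theta/2$. From $\Gamma_\alpha\le q+\ep\Pi_\alpha$ we get $T-\Gamma_0\le1-\ep\theta/4$. So either $\delta\ge\ep\theta/8$, or $\ip f{\Gamma_0f}\ge\ep\theta/8$ for all unit $f\in E$. In the second case Lemma \ref{l:pos}(ii) applies. This completes the proof of the upper bound.

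\subsection{Lower bound}
The map $\alpha\mapsto\Gamma_\alpha$ is bounded and norm continuous, so we may assume that $\nu$ has finite support. The $\psi_j$ are then Schwartz functions.

We have $\Lambda_0^{-n}T^ne_0=\int e_x\,dm_n(x)$, with measures $m_n\ge0$ supported in a fixed compact set. Pairing with $e_0$ shows that their masses are bounded. In the limit, $\psi_0=\int e_x\,dm(x)$ with $m\ge0$. Let $A=A_1$. Then $Ae_x=x_1e_x/\sqrt{2\eta}$, and $\ip{\psi_0}{e_x}\,dm(x)$ is a probability measure. Therefore $\ip{\psi_0}{A^2\psi_0}\ge\ip{\psi_0}{A\psi_0}^2$.

Put $u_j=\ip{\psi_j}{A\psi_0}$ and $v_j=\ip{\psi_j}{A^*\psi_0}$. The last inequality and the identity $AA^*-A^*A=1$ read
\[
\sum_{j\ge1}u_jv_j\ge0,\qquad \sum_{j\ge1}(v_j^2-u_j^2)=1 .
\]
The operator $A\Gamma_\alpha-q\Gamma_\alpha A=\ep\alpha_1\Gamma_\alpha/\sqrt{2\eta}$ is symmetric. Hence $(A+qA^*)T=T(A^*+qA)$, which gives
\[
(\Lambda_0-q\Lambda_j)u_j=(\Lambda_j-q\Lambda_0)v_j .
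\]
If $\Lambda_1<q\Lambda_0$, then $u_jv_j\le0$ for all $j\ge1$, with strict inequality whenever $v_j\ne0$. This contradicts the two relations above. So $\Lambda_1\ge q\Lambda_0$.

\subsection{Optimality}
Further coordinates multiply the eigenvalues by powers of $q$. This preserves $\Lambda_0$ and cannot decrease $\Lambda_1$, so let $d=1$. We take $T=\Gamma_0+(1-\theta)\Gamma_b$ and look for $b$ with $\delta\lesssim G$.

Let $M$ be a large absolute constant. Put $\rho^3=\theta$ if $\theta\ge\ep$, and $\rho^3=M\ep\log(e\ep/\theta)$ otherwise. Then $G\asymp[\rho]\min(\ep,\theta)$. As $b\to\infty$, \eqref{weyl} gives $\delta\to\min(\ep,\theta)$. This settles the case $\rho\gtrsim1$. We may therefore assume that $\rho$ is small. Then $\eta\lesssim\rho^3$ is small as well, and \eqref{apriori} applies. With $u=x-b/2$, put
\begin{equation}\label{Vb}
V_b(x)=g(x)+g(x-b)=2g(b/2)\,g(u)\cosh(bu/2).
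\end{equation}

\medskip\noindent\textbf{The case $\theta\ge\ep$.} Take $b=2$. Since $g(u)\cosh u=1-u^4/12+\dots$, we have $V_2(1)-V_2(x)\asymp[x-1]^4$. The inequality $V(x_*)\ge V(1)$ gives $[x_*-1]^3\lesssim\theta$. Hence $U''(x_*)\lesssim\rho^2$ and $D\lesssim\rho$. By \eqref{apriori}, $\delta\lesssim\ep\rho=G$.

\medskip\noindent\textbf{The case $\theta<\ep$.} Take $b=2+\rho^2$. By \eqref{Vb}, $\max V_b-V_b\asymp[u^2-u_0^2]^2$, where $u_0^2=3\rho^2+O(\rho^4)$. Also $V=(1-\theta/2)V_b+O(\theta[u])$, with a remainder that is odd in $u$. Since $\theta\le\rho^3/M$, for large $M$ we obtain
\[
U\gtrsim\rho^4\quad\text{for }|u|\le\rho,\qquad \rho^3[u]\lesssim U+\rho^4\quad\text{on }\RR .
\]
In particular $|x_*-b/2|\lesssim\rho$, so again $D\lesssim\rho$. Put $\mathcal Q(f)=\ip f{(\Lambda_0-T)f}\ge0$. Note that $\eta\rho\le2\rho^4/M$. By \eqref{schur2} and \eqref{apriori},
\[
\mathcal Q(f)\ge\int(U-C\rho^4/M)f^2,\qquad \int[u]\,\psi_0^2\lesssim\rho .
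\]
For bounded $\zeta$, the eigenvalue equation gives
\begin{equation}\label{gs}
\mathcal Q(\zeta\psi_0)=\frac12\iint T(x,x')\psi_0(x)\psi_0(x')\big(\zeta(x)-\zeta(x')\big)^2 .
\end{equation}

We use Agmon's method of exponential weights \cite{Ag}. Let $\zeta=\exp(L(\rho/2-|u|)_+)$ with $L=c_3\rho^2/\eta$, and put $F=\zeta\psi_0$. We have
\[
\big(\zeta(x)-\zeta(x')\big)^2\le4\zeta(x)\zeta(x')\sinh^2\big(L(x-x')/2\big).
\]
Use this in \eqref{gs} for pairs with both points in $\{|u|\le\rho\}$. Any other pair contributes only if $|x-x'|\ge\rho/2$. Thus
\[
c\rho^4\int_{|u|\le\rho}F^2-C\rho^4\le\mathcal Q(F)\le Cc_3^2\rho^4\int_{|u|\le\rho}F^2+Ce^{L\rho-\rho^2/8\eta^2}.
\]
The last term is $O(\rho^4)$. For small $c_3$ we get $\int_{|u|\le\rho}F^2\lesssim1$, and so $\int_{|u|\le\rho/4}\psi_0^2\lesssim e^{-L\rho/2}$. For large $M$ this integral is at most $\frac12$, and $e^{-L\rho/2}\le\theta/\ep$.

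One of the two functions $f=[8u_\pm/\rho]\,\psi_0$ therefore has $\|f\|^2\ge\frac14$. Splitting \eqref{gs} at $|x-x'|=\rho/8$, we find
\[
\mathcal Q(f)\lesssim\frac{\eta^2}{\rho^2}e^{-L\rho/2}+e^{-\rho^2/128\eta^2}\lesssim\frac{\eta^2}{\rho^2}e^{-L\rho/2}\lesssim\theta\rho .
\]
Its mirror image $\check f$ under $u\mapsto-u$ is orthogonal to $f$. Only the odd part of $V$ distinguishes $\mathcal Q(\check f)$ from $\mathcal Q(f)$, so \eqref{schur} gives
\[
\mathcal Q(\check f)\le\mathcal Q(f)+C\theta\int([u]+\eta)\psi_0^2\lesssim\theta\rho .
\]
By the min-max principle, $\delta\lesssim\theta\rho\lesssim G$. The main theorem is proved. \qed

\section{Examples for the main theorem}\label{s:ex}

\subsection{Overlapping components}
Let $d=1$ and $\pi_1=0.6$, and take two components of variance $\sigma^2$ whose means are $2\sigma$ apart. As $\omega/\sigma\to0$, we have $\lambda_0\asymp\ep$ and $r\asymp\sqrt\ep$. Also $\pi_1\lambda_1^1+\pi_2\lambda_0^2$ eventually exceeds $\lambda_0$. So neither \cite{GPR} nor Theorem \ref{t:shi} with \eqref{weyl} certifies any gap. The main theorem gives
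\[
1-\lambda_1/\lambda_0\asymp\min(1,\omega/\sigma),
\]
the same order as for a single Gaussian. This remains true, with the same constants, wherever the means are and however the weight $0.4$ is split into components.

\subsection{Unequal variances}
For $P^2=N(\mu_2,\sigma_2^2I)$ with $\sigma_2\ge\sigma$,
\[
\theta=1-\frac{\pi_2}{\pi_1}\Big(\frac{4\sigma^2+\omega^2}{4\sigma_2^2+\omega^2}\Big)^{d/2}.
\]
If $\sigma_2>\sigma$, there is thus a gap uniform in $\mu_2$ even for equal weights. If $\sigma_2<\sigma$, the condition $\pi_1>\pi_2$ does not suffice. The correct condition is the following.

\begin{corollary}\label{c:any}
Let $P^1=N(\mu,\sigma^2I)$, let $P^2$ be any distribution, and suppose that $\tau=1-\pi_2\lambda_0^2/(\pi_1\lambda_0^1)>0$. Then $1-\lambda_1/\lambda_0\ge c(\ep,\tau)>0$. In particular, for two spherical Gaussians with given weights and variances, the gap is bounded below uniformly in the means if and only if $\pi_1\lambda_0^1\ne\pi_2\lambda_0^2$.
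\end{corollary}

\begin{proof}
The factorization leading to \eqref{T} gives $T=\Gamma_0+T_2$, where $T_2$ is a positive operator with non-negative kernel and norm $1-\tau$. The proof of Lemma \ref{l:pos} uses nothing more. If $\delta\le\tau/2$, then $\ip f{\Gamma_0f}\ge\tau/2$ for all unit $f\in E$, and part (ii) of that lemma applies. If $\pi_1\lambda_0^1=\pi_2\lambda_0^2$, then by \eqref{weyl} the gap tends to $0$ as the means separate.
\end{proof}

\section{Conclusions and open questions}

A majority component that is no wider than the others forces a spectral gap, at any overlap and in any dimension. Up to an absolute constant, the worst case is already attained by two univariate components of equal variance. For narrow kernels and weights that are close, but not exponentially close, it occurs near the separation at which the balanced mixture becomes bimodal.

We have not computed the constants $c$ and $C$, so the upper bound is not yet a numerical certificate for a given mixture. We also do not know the optimal bound for a non-spherical majority component, or the best function $c(\ep,\tau)$ in Corollary \ref{c:any}.

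\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{l:mode}.} We first prove the claims on $x_*$ and $\nabla^2U(x_*)$ under the weaker assumptions $\theta>0$ and $z\le1+\theta/10$.

Given $x$, let $\nu_x$ be the probability measure proportional to $g(x-\alpha)\,d\nu(\alpha)$. Let $m$ be its mean and $w=\int|\alpha-m|^2d\nu_x$. Put $h=\operatorname{KL}(\nu_x\,|\,\nu)+w/2-\log z$. By the Gibbs variational principle,
\begin{equation}\label{gibbs}
z\,(g*\nu)(x')\ge e^{-h}g(x'-m)\quad\text{for all }x',\text{ with equality at }x'=x .
\end{equation}
Taking $x'=m$ gives $h\ge\theta$. The two sides of \eqref{gibbs} have the same gradient at $x$, so $|z\nabla(g*\nu)|<e^{-1/2}$ everywhere. Hence $\nabla V$ points strictly inwards on the unit sphere.

Now let $x$ be a critical point of $V$, and put $p=g(x)/(e^{-h}g(x-m))$. Criticality means $m-x=px$, and therefore
\[
\log p=h+\tfrac12(p^2-1)|x|^2 .
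\]
It follows that $p\ne1$. If $p<1$, then \eqref{gibbs} gives
\[
V(px)-V(x)\ge(1-e^{-h})\big(g(px)-g(x)\big).
\]
Since $2\log p<p^2-1$, we have $|x|>1$ in this case, and $x$ is not a global maximizer. For the same reason, $|x|<1$ if $p>1$.

Let $p>1$. We have $\nabla^2\log V(x)=\Sigma-I$, where $\Sigma$ is the covariance of the mixture of a point mass at $0$ and $\nu_x$ in proportions $p:1$. Since $w\le2h+2\log z$,
\[
\operatorname{tr}\Sigma=\frac w{1+p}+p|x|^2\le\frac{2p\log p-2h+2(p-1)\log z}{p^2-1}.
\]
Consequently,
\[
1-\operatorname{tr}\Sigma\ge1-\frac{\log p}{\sinh\log p}+\theta\,\frac{2-(p-1)/5}{p^2-1}.
\]
For $p\ge6$ this is at least $\frac13-\frac1{35}$. For $p\le6$ it is at least $c(p-1)^2+\theta/(7(p-1))\gtrsim\theta^{2/3}$. So $\nabla^2V\le-c\theta^{2/3}I$ at every critical point in the closed unit ball.

The ball is invariant under the gradient flow of $V$, and the basins of these maxima partition it into relatively open sets. It therefore contains exactly one critical point $x_*$. Every global maximizer has $p>1$, and so equals $x_*$.

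Next let $z\le1$ and fix $x$. For $0\le t\le t_0=\theta/11$, the above applies to $V+tg(\cdot-x)$. By the implicit function theorem, its maximizer $x_t$ satisfies $|\dot x_t|\lesssim\theta^{-2/3}|x_t-x|$. Gr\"onwall's inequality gives $|x_{t_0}-x|\gtrsim|x_*-x|$. From $V(x)+t_0\le V_*+t_0g(x_{t_0}-x)$ we conclude that $U(x)\gtrsim\theta[x-x_*]^2$.

Finally, $\log V(x)+|x-x_*|^2/2$ is convex and has a critical point at $x_*$. This gives the last inequality of the lemma. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:shape}.} If $\theta$ is above a fixed small constant, take $y=x_*$ and $s=1$, and use Lemma \ref{l:mode}. Otherwise let $b$ maximize $g*\nu$; by symmetry we may assume $b\ge0$. By \eqref{theta}, $V$ is within $O(\sqrt\theta)$ of the function $V_b$ of \eqref{Vb} in $C^4(\RR)$.

The function $V_2$ has its only maximum at $1$, with $V_2''(1)=0$ and $V_2''''(1)<0$. Fix a short closed interval $I$ centred at $1$. If $|b-2|\le\kappa$, and $\kappa$ and $\theta$ are small, then $U''''\asymp1$ on $I$ and $U\asymp1$ off the middle half of $I$. Moreover, $U''(x_*)$ is as small as we wish. The non-negative function
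\[
\frac{U(x)}{(x-x_*)^2}=\int_0^1(1-t)\,U''(x_*+t(x-x_*))\,dt
\]
then has second derivative of order $1$ on $I$. It attains its minimum $s^2$ over $I$ at a point $y$ of the middle half. So it is comparable to $(x-y)^2+s^2$ on $I$, and the formula follows.

Let $|b-2|\ge\kappa$. The critical points of $V_b$ solve $u=\frac b2\tanh\frac{bu}2$. There is one maximizer for $b<2$, and there are two for $b>2$. Uniformly in $b$, they are non-degenerate and separated, and $\max V_b-V_b$ is comparable to the square of the truncated distance to them. Such local maxima persist under a small $C^2$ perturbation. For $b<2$, take $y=x_*$ and $s=1$. For $b>2$, let $y$ be the perturbed maximum other than $x_*$, and let $s^2=U(y)$.

For the last claim, put $\rho=[x_*-y]$. For $0<t\le\frac12$, let $y_t$ be the point between $y$ and $x_*$ at distance $t\rho$ from $y$. Then $U(y_t)\asymp\rho^2(t^2\rho^2+s^2)$. If $t$ is a small constant and $s\le t\rho$, we get $U(y_t)<U(y_{1/2})$. So $U$ has a critical point strictly between $x_*$ and $y_t$. By Lemma \ref{l:mode}, this point lies outside $[-1,1]$. Hence $|y|\ge1+t\rho$. \qed

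\end{document}
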